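# Compressed Counting When Non-Negativity Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

*Compressed Counting (CC)* [12, 13] estimates the $\alpha$th frequency moment of a data stream with a variance that vanishes as $\alpha\to1$. It relies on a promise that the data are non-negative when queried. This paper asks whether a sketch can check that promise, and what is lost when a small fraction $\eta$ of the moment comes from negative entries.

We answer both questions for $0<\alpha<2$, with lower bounds that hold for **all linear sketches**. At $\alpha=1$, detection takes $\Theta(\eta^{-1}\log\log\eta^{-1})$ measurements. With many more measurements $k$, the best relative mean square error for the $\ell_1$ norm is $(4+o(1))\,\eta\log\log(\eta^{-1})/k$. A new estimator for CC attains both bounds, including their leading constants. The iterated logarithm becomes a constant for fixed $\alpha<1$ and $\log^{\alpha-1}\eta^{-1}$ for fixed $\alpha>1$.

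## 1 Introduction

Counts that ought to be non-negative sometimes are not. A log can lose an order and keep its cancellation. A monitor that subtracts outgoing packets from incoming ones sees negative entries when packets are injected inside the network. In the first case the negative entries are a nuisance. In the second they are the anomaly to be detected.

### 1.1 Data Streams and Linear Sketches

A *Turnstile* stream applies positive and negative increments to a vector of length $D$. Let $A\in\mathbb R^D\setminus\{0\}$ be its value at query time. The *relaxed strict-Turnstile* model of CC assumes $A\ge0$. We drop this assumption.

A *linear sketch of size $k$* stores $X=\mathbf R^{\rm T}A$, where $\mathbf R\in\mathbb R^{D\times k}$ is random and independent of the data. The law of $\mathbf R$ is arbitrary, and the output may be any randomized function of $(\mathbf R,X)$. We count real-valued measurements, not bits.

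### 1.2 Frequency Moments and the Negative Fraction

Write
$$F^{\pm}=\sum_{i=1}^D\max(\pm A[i],0)^\alpha,\qquad F=F^++F^-,\qquad \theta=\theta(A)=F^-/F,\qquad \Delta=1-\alpha.$$
Thus $F$ is the $\alpha$th frequency moment, and $\theta=0$ exactly when the promise holds. There are two tasks.

**Detection.** A test must raise an alarm with probability at most $\delta$ if $\theta=0$, and at least $2/3$ if $\theta\ge\eta$. Let $k^*(\eta,\delta)$ be the least sketch size that suffices for every $D$.

**Estimation.** Suppose only that $\theta\le\eta$. Let $\mathcal R_\theta(k,\eta)$ and $\mathcal R_F(k,\eta)$ be the minimax risks over sketches of size $k$, maximized over $D$, for the respective losses
$$(\hat\theta-\theta)^2\qquad\text{and}\qquad \mathcal L(\hat F,F)=\min\{1,(\hat F/F-1)^2\}.$$

### 1.3 Our Contributions

Fix $a\in(0,1/2]$ and let $\alpha\in[a,2-a]$. The constants $c,C,\eta_0,k_0$, and those hidden in $\asymp$ and $O(\cdot)$, depend only on $a$ unless a subscript says otherwise. In particular, they are uniform as $\alpha\to1$. Both tasks are governed by
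$$\kappa(p)=h\Big(\log\frac1p\Big),\qquad h(\ell)=\int_1^\ell z^{\alpha-2}\,dz .$$
At $\alpha=1$, $\kappa(p)=\log\log(1/p)$.

**Theorem 1** *For $\eta\le\eta_0$ and $0<\delta\le1/3$,*
$$c\,\frac{\kappa(\eta\delta)}\eta\le k^*(\eta,\delta)\le C\Big(\frac{\kappa(\eta\delta)}\eta+\log\frac1\delta\Big).$$
*The two sides match when $\delta\ge e^{-1/\eta}$. If $\alpha=1$, $\delta$ is fixed and $\eta\to0$, then*
$$k^*(\eta,\delta)\sim\log\big(3(1-\delta)\big)\,\frac{\log\log(1/\eta)}\eta .$$
*Finally, $k^*(\eta,0)\asymp1/(\eta\Delta)$ if $\alpha<1$, and $k^*(\eta,0)=\infty$ if $\alpha\ge1$.*

**Theorem 2** *For $\eta\le\eta_0$ and $k\ge k_0$,*
$$\mathcal R_\theta\asymp\min\Big\{\eta^2,\frac{\eta\kappa(\eta)}k\Big\},\qquad \mathcal R_F\asymp\frac{\Delta^2}k+\min\Big\{\eta^2,\frac{\eta\kappa(\eta)}k\Big\}.$$
*If $\alpha=1$, $\eta\to0$ and $\eta k/\kappa(\eta)\to\infty$, then*
$$\mathcal R_\theta\sim\frac{\eta\log\log(1/\eta)}k,\qquad \mathcal R_F\sim\frac{4\eta\log\log(1/\eta)}k .$$

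All upper bounds use the ordinary CC samples, plus one counter for $\sum_iA[i]$ when $\alpha=1$.

### 1.4 The Significance of the Results

The rate $\Delta^2/k$ for non-negative data [13, 14] is what makes CC useful for entropy estimation. The new term in Theorem 2 shows how fragile this rate is. For large $k$, it survives if and only if $\eta\kappa(\eta)=O(\Delta^2)$, whichever linear sketch is used.

The factor $\kappa$ may look like an artifact of stable projections, since about $1/\eta$ ideal samples of coordinates would detect the negative mass. The main work of this paper is to show that no choice of $\mathbf R$ removes it. At $\alpha=1$, no choice even improves the leading constant of CC.

Section 2 reviews CC and earlier methods. Section 3 gives the new estimator, and Section 4 shows that it is optimal. The proofs are in the appendices.

## 2 Review of Compressed Counting

### 2.1 Maximally-Skewed Stable Distributions

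We use a normalization that is continuous at $\alpha=1$. Let $\nu(dr)=\alpha r^{-1-\alpha}dr$ on $(0,\infty)$. Let $Z,Z'$ be independent Lévy processes with
$$\log\mathrm Ee^{\mathrm i\lambda Z(s)}=s\Psi(\lambda),\qquad \Psi(\lambda)=\int\big(e^{\mathrm i\lambda r}-1-\mathrm i\lambda r1_{r\le1}\big)\,\nu(dr).$$
For $\alpha\ne1$, the entries of $\mathbf R$ are i.i.d. copies of $Z(1)+\alpha/\Delta$. Up to scale, this is the strictly stable law $S(\alpha,\beta=1,1)$ of [12, 13]. It is positive when $\alpha<1$. For $\alpha=1$, the entries are copies of $Z(1)$, as in Clifford and Cosma [3].

### 2.2 Random Projections of Signed Data

By stability, the samples $x_1,\dots,x_k$ in $X$ are i.i.d. with
$$x_j\overset d=F^{1/\alpha}Y_\theta+\mu,\qquad Y_\theta=Z(1-\theta)-Z'(\theta).\tag{1}$$
Here $\mu=F^{1/\alpha}\alpha(1-2\theta)/\Delta$ if $\alpha\ne1$. If $\alpha=1$, then $\mu$ is an unknown constant depending on $A$. Let $G_\theta$, $g_\theta$ and $Q_\theta$ be the distribution, density and quantile functions of $Y_\theta$.

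### 2.3 Previous Methods Are Inadequate

Li's *optimal power* estimator [13] is proportional to $(\frac1k\sum_j|x_j|^{\alpha\lambda^*})^{1/\lambda^*}$. If $0<\theta<1$, the density of $x_j$ is positive at zero. The estimator therefore tends to $0$ almost surely whenever $\alpha\lambda^*\le-1$. This happens at $\alpha=0.5$ ($\lambda^*=-2$) and at $\alpha=0.99$ ($\lambda^*=-114.9$), and one negative entry is enough. The usual likelihood theory for stable laws [5] does not cover the boundary $\beta=1$ that concerns us.

Li [11] suggested using symmetric projections for coordinates of uncertain sign, which requires knowing those coordinates in advance. Symmetric projections of the whole vector [7] have relative variance of order $1/k$ for every $\eta$. At $\alpha=1$ they give a test of size $O(\eta^{-2})$. Samplers for $\ell_\alpha$ [9] give a test of size $O(\eta^{-1}\operatorname{polylog}D)$. The sign-preserving sketches for logistic regression [16] also carry powers of $\log D$.

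The closest testing problem is that of Needell, Swartworth and Woodruff [17], who test positive semidefiniteness. They measure distance by the single most negative eigenvalue, whereas our negative mass may be spread over any number of entries. A dependence on the dimension for one-sided error, when the exponent exceeds 1, appears both there and in [8]. We know of no earlier tight bound for the tasks in Section 1.2.

## 3 The Left-Tail Estimator

The left tail of $Y_0$ is extremely light, while a negative fraction $\theta$ adds a polynomial left tail. We look at the point where the second takes over.

**Lemma 1** *For small $p$ there is $t_p\ge2|Q_0(1/3)|+1$ with $t_p^\alpha\asymp\kappa(p)$, and with $t_p\sim\kappa(p)$ as $p\to0$ if $\alpha=1$, such that the following hold.*

*(a) $G_0(-t_p)\le p^3$.*

*(b) $G_\theta(-y)\ge c\,\theta y^{-\alpha}$ for all $\theta\in[0,1]$ and $y\ge1$. As $y\to\infty$, $c$ may be replaced by $1-o(1)$, uniformly in $\theta$.*

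*(c) Let $b(y)=\mathrm E\max(1,y+Y_0)^{-\alpha}$. Then $b(y)\asymp y^{-\alpha}$ for $y\ge1$, and $y^\alpha b(y)\to1$ as $y\to\infty$. For $\theta\le p$ and $y\ge t_p$,*
$$G_\theta(-y)=\theta b(y)+O(p^2),\qquad\partial_\theta G_\theta(-y)=b(y)+O(p),\qquad g_\theta(-y)=O(p).$$

**Proof:** See Appendix A. □

We remove the location and scale in (1) by sample quantiles, following McCulloch [15]. Fix a slack $\zeta\in(0,1/4]$ and split the samples into groups of sizes $k_1$ and $k_2$.

1. Let $s_1,s_2$ be the empirical $1/3$- and $2/3$-quantiles of the first group.
2. Let $\hat p$ be the fraction of the second group below $s_1-K(s_2-s_1)$.

Here $K\asymp t_p$ is chosen so that $y_0=(1+\zeta)t_p$, where
$$y_\theta=K\big(Q_\theta(2/3)-Q_\theta(1/3)\big)-Q_\theta(1/3).$$
The *left-tail test* takes $p=\eta\delta$ and raises an alarm if $\hat p>0$.

**Lemma 2** *The left-tail test, suitably randomized, attains the upper bounds of Theorem 1 for $\delta>0$. For $\delta=0$ and $\alpha<1$, it suffices to raise an alarm when some $x_j<0$.*

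**Proof:** See Appendix B. □

For estimation take $p=\eta$, $k_1=\lceil\zeta k\rceil$ and $k_2=k-k_1-1$. Put $\Phi(\theta)=G_\theta(-y_\theta)$. The *left-tail estimator* $\hat\theta$ is the point of $[0,\eta]$ at which $\Phi$ is closest to $\hat p$. With a small constant $\Delta_0$, set
$$\hat F=\begin{cases}\dfrac{\sum_iA[i]}{1-2\hat\theta},&\Delta=0,\\[2ex]\left|\dfrac{\Delta s_1}{\alpha(1-2\hat\theta)+\Delta Q_{\hat\theta}(1/3)}\right|^\alpha,&0<|\Delta|\le\Delta_0,\\[2ex]\left(\dfrac{s_2-s_1}{Q_{\hat\theta}(2/3)-Q_{\hat\theta}(1/3)}\right)^\alpha,&|\Delta|>\Delta_0.\end{cases}$$
We also estimate $S=F^+-F^-$ by $\hat S=(1-2\hat\theta)\hat F$.

**Lemma 3** *Let $\theta\le\eta$, with $\eta$ small and $k$ large in terms of $\zeta$. Then*
$$\mathrm E(\hat\theta-\theta)^2\le\min\{\eta^2,\ C_\zeta\,\eta\kappa(\eta)/k\},$$
$$\mathrm E\mathcal L(\hat F,F)\le C_\zeta\big(\Delta^2/k+\mathrm E(\hat\theta-\theta)^2\big),\qquad\mathrm E\mathcal L(\hat S,S)\le C_\zeta\Delta^2/k .$$
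*If $\alpha=1$ and $\eta\to0$, the first $C_\zeta$ may be taken to be $1+O(\zeta)+o(1)$, and $\mathcal L(\hat F,F)\le(4+o(1))(\hat\theta-\theta)^2$.*

**Proof:** See Appendix B. □

This gives the upper bounds of Theorem 2. Take $\zeta=1/4$ for the rates, and let $\zeta\to0$ for the constants.

## 4 Optimality Among All Linear Sketches

We plant rare negative spikes in a background made of positive jumps of many sizes. For any $\mathbf R$, most spikes can be imitated by resizing the background jumps, and so leave almost no trace in the sketch.

### 4.1 A Hard Distribution

Fix $\zeta\in(0,1/4]$. Let $T\ge\eta^{-\zeta^2/36}$, with $\eta$ small in terms of $\zeta$. Put
$$D=\lceil\zeta kT^\alpha\rceil,\qquad\Lambda=16\zeta^{-1}\log T,\qquad\underline r=\Lambda^{-1/\alpha},\qquad\sigma=T^{-2}.$$
The coordinates are independent and are built from independent ingredients:
$$A[i]=B_i-\xi_iW_i,\qquad B_i=1+n_i/T+U_i .$$

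- $n_i$ is standard normal.
- $U_i=\sum\min(r,T)\,V$. The sum runs over the points $(\tau,r,V)$ of a Poisson process on $[0,1]\times[\underline r,\infty)\times(0,\infty)$ with intensity $d\tau\,\nu(dr)\,e^{-V}dV$. We call each point a *jump*, with *time* $\tau$ and *mark* $V$.
- $\xi_i$ is Bernoulli with mean $q$.
- $W_i\in[1,T]$ has $\Pr(W_i>z)=z^{-\alpha}$ for $1\le z<T$.

In the *symmetric variant*, each spike $\xi_iW_i$ also receives an independent random sign. Let $\bar\theta(q)=\mathrm EF^-/\mathrm EF$.

**Lemma 4** *If $q=0$, then $\Pr(A\not\ge0)\le De^{-T^2/2}$ and $\bar\theta(0)\le\eta^2$. In both variants, for $q\le\sqrt\eta$,*
$$\bar\theta'(q)\asymp_\zeta1,\qquad\mathrm E\min\{\eta,|\theta(A)-\bar\theta(q)|\}^2\le\frac{C_\zeta(\eta+q)}{k\log^2T}.$$
*For $\alpha=1$ and negative spikes, $\bar\theta'(q)\to1$ uniformly in this range as $\eta\to0$.*

**Proof:** See Appendix C. □

### 4.2 Normalizing the Matrix

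Fix $\mathbf R$, with rows $\mathbf r_i$. We may assume it has rank $k$, since enlarging its column space only adds information. We use a regularized form of Lewis weights [10, 4]. For $w\in[T^{-\alpha},1]^D$, put
$$\mathbf M=\sum_iw_i^{1-2/\alpha}\mathbf r_i\mathbf r_i^{\rm T},\qquad u_i=w_i^{-1/\alpha}\mathbf M^{-1/2}\mathbf r_i .$$
Then $\sum_iw_iu_iu_i^{\rm T}=\mathbf I$, so the numbers $w_i|u_i|^2$ lie in $[0,1]$ and sum to $k$. By Brouwer's theorem, the map $w_i\mapsto\max(T^{-\alpha},w_i|u_i|^2)$ has a fixed point. At that point,
$$\sum_iw_iu_iu_i^{\rm T}=\mathbf I,\qquad|u_i|\le1,\qquad\sum_iw_i\le(1+2\zeta)k.\tag{2}$$

After multiplication by $\mathbf M^{-1/2}$, the sketch is $X=\sum_iw_i^{1/\alpha}A[i]u_i$. Its Gaussian part has covariance $T^{-2}\sum_iw_i^{2/\alpha}u_iu_i^{\rm T}\succeq T^{\alpha-4}\mathbf I\succeq2\sigma^2\mathbf I$. Hence, in law,
$$X=J+\sigma\mathbf g+\sigma\mathbf g'+H+\sum_i\xi_iv_i,\qquad v_i=-w_i^{1/\alpha}W_iu_i,\tag{3}$$
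with independent terms. Here $J$ is the contribution of the jumps, $\mathbf g,\mathbf g'$ are standard normal in $\mathbb R^k$, and $H$ collects the constant and the remaining Gaussian part.

### 4.3 Hiding a Spike

**Lemma 5** *There is a radius $t$, not depending on $\mathbf R$, with $t^\alpha\asymp_\zeta\kappa(1/T)$ and the following property. For every $v\in\mathbb R^k$ with $|v|\le t$, there is an event $\mathcal E_v$, determined by the jumps, such that $\Pr(\mathcal E_v)\le\zeta|v|^2/t^2$ and*
$$\mathrm E\big[f(J+\sigma\mathbf g+sv)\,1_{\mathcal E_v^c}\big]\le2T^{8/\zeta^2}\big(\mathrm Ef(J+\sigma\mathbf g)^2\big)^{1/2}$$
*for all $s\in[0,1]$ and all measurable $f\ge0$. If $\alpha=1$, then $t=(1-\zeta)^2\log\log T+O_\zeta(1)$.*

**Proof:** See Appendix D. □

The proof perturbs jump sizes and changes measure, in the manner of Bismut [2]. The perturbation is steered by a randomized Kaczmarz iteration [18]. For $|v|>t$, we let $\mathcal E_v$ be the sure event.

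### 4.4 The Information in a Sketch

Let $\omega=(1+2\zeta)k\,t^{-\alpha}$.

**Lemma 6** *For negative spikes and $0<q\le1/2$, the Fisher information of $X$ about $q$ satisfies*
$$\sqrt{I(q)}\le\sqrt{\frac{(1+2\zeta/a)\,\omega}{q(1-q)}}+3T^{9/\zeta^2}\sqrt k .$$

**Proof:** See Appendix E. □

With $T=\eta^{-\zeta^2/36}$ and $q\asymp\eta$, the second term is $3\eta^{-1/4}\sqrt k$, which is negligible beside the first. So any $k$ measurements are worth at most about $k/\kappa(\eta)$ coin flips of bias $q$. Appendix F deduces the lower bounds of Theorems 1 and 2. As usual for linear sketches [1], it conditions on $\mathbf R$ and compares the laws of $X$.

## 5 Conclusions

The samples kept by CC can check its non-negativity promise and correct for violations. No other linear sketch does better, up to constants for $0<\alpha<2$ and up to a factor $1+o(1)$ at $\alpha=1$.

Several questions remain. We have not determined $k^*$ for $0<\delta<e^{-1/\eta}$, or the leading constants for $\alpha\ne1$. The lower bounds concern non-adaptive real measurements, so the cost in bits and the effect of adaptivity are also open.

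## A Proof of Lemma 1

**The function $h$.** For $\ell\ge2$,
$$h(\ell)=\max(1,\ell^{-\Delta})\frac{1-\ell^{-|\Delta|}}{|\Delta|}\asymp\max(1,\ell^{-\Delta})\min\Big(\log\ell,\frac1{|\Delta|}\Big).\tag{4}$$
The minimum is comparable to its own $\alpha$th power, because $|\Delta|^{-|\Delta|}\le e^{1/e}$. So for fixed $c_0>0$ and large $\ell$,
$$h(c_0\ell)\asymp_{c_0}h(\ell)\asymp_{c_0}h(c_0\ell^{1/\alpha})^\alpha.\tag{5}$$

**Regularity.** The characteristic function of $Y_\theta$ is $\exp\{(1-\theta)\Psi(\lambda)+\theta\Psi(-\lambda)\}$. Its modulus is at most $e^{-c|\lambda|^\alpha}$, and $|\Psi(\lambda)|\le C(|\lambda|^{a/2}+\lambda^2)$. By Fourier inversion, each partial derivative of $G_\theta(y)$ in $(\theta,y)$ is uniformly bounded and is continuous in $\alpha$. The bound on $\Psi$ also gives $\Pr(|Y_\theta|>z)\le Cz^{-a/2}$.

A stable density is positive in the interior of its support [19]. By compactness, $Q_\theta(u)$ is bounded and $g_\theta(Q_\theta(u))\ge c$ for $u\in[0.1,0.9]$ and $\theta\in[0,1]$. Hence $Q_\theta(u)$ has bounded first derivatives there.

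**(a)** Jumps above 1 only increase $Y_0$. So for $\lambda\ge1$,
$$\log\mathrm Ee^{-\lambda Y_0}\le\int_0^{1/\lambda}\frac{\lambda^2r^2}2\,\nu(dr)+\int_{1/\lambda}^1\lambda r\,\nu(dr)\le\frac{\lambda^\alpha}a+\alpha\lambda h(\lambda).\tag{6}$$
Take $\lambda=(\log(1/p))^{1/\alpha}$ and $t_p=\alpha h(\lambda)+(3+1/a)\lambda^{\alpha-1}+C$, with $C\ge2$ large. Markov's inequality gives $G_0(-t_p+2)\le p^3$. The size of $t_p$ follows from (4) and (5).

**(b)** Let $y_1\ge1$. Remove from $Y_\theta$ its negative jumps of size above $y+y_1$. What remains is independent of those jumps, and differs from $Y_\theta$ with probability at most $y_1^{-\alpha}$. Thus
$$G_\theta(-y)\ge\big(1-e^{-\theta(y+y_1)^{-\alpha}}\big)\big(G_\theta(y_1)-y_1^{-\alpha}\big).$$
Take $y_1$ to be a large constant for the first claim, and $y_1=\sqrt y$ for the second.

**(c)** The claims on $b$ follow from tightness and the exponential left tail given by (6) with $\lambda=1$. Since $G_0\le p^3$ on $(-\infty,-t_p+2]$, finite differences with step $p$ give $g_0,|g_0'|=O(p)$ on $(-\infty,-t_p+1]$. Differentiating the characteristic function gives
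$$\partial_\theta G_\theta(-y)=\int\big[G_\theta(-y+r)-G_\theta(-y-r)-2r\,g_\theta(-y)1_{r\le1}\big]\nu(dr).$$
Take $\theta=0$ and $y\ge t_p$. The part $r\le1$ is $O(p)$ by Taylor's formula. The part $r>1$ is $\int_1^\infty G_0(r-y)\nu(dr)+O(p^3)=b(y)+O(p^3)$. The bounds on $\partial_\theta^2G_\theta$ and $\partial_\theta g_\theta$ extend these estimates to $\theta\le p$. Integrating in $\theta$ gives the estimate for $G_\theta$.

## B Proofs of Lemmas 2 and 3

Standardize the samples by (1), and let $\varepsilon$ be the larger error of the two sample quantiles. Hoeffding's inequality and the lower bound on the density give
$$\Pr(\varepsilon>z)\le4e^{-ck_1\min(z,c)^2}.$$
For large $z$, the event $\varepsilon>z$ forces a third of the group to exceed $z/2$ in absolute value. This has probability at most $2^{k_1}(Cz^{-a/2})^{k_1/3}$. Hence $\mathrm E\varepsilon^2\le C/k_1$ once $k_1\ge C$.

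The standardized threshold is $-y$, where
$$|y-y_\theta|\le Ct_p\varepsilon,\qquad|\partial_\theta y_\theta|\le Ct_p .$$
Call the first group *good* if $|y-y_\theta|\le\zeta t_p/2$. This fails with probability at most $4e^{-c\zeta^2k_1}$.

**Lemma 2.** If $\theta=0$ and the first group is good, then $y\ge t_p$. By Lemma 1(a), the false alarm probability is at most $4e^{-c\zeta^2k_1}+k_2p^3$.

If $\theta\ge\eta$ and the first group is good, then $y\le(1+2\zeta+C\theta)t_p$. By Lemma 1(b), each remaining sample raises an alarm with probability at least $c\eta/\kappa(p)$. So $\zeta=1/4$, $k_1\asymp\log(1/\delta)$ and $k_2\asymp\kappa(p)/\eta$ suffice. Here $k_2p^3\le\delta/2$ for small $\eta$, because $\kappa(p)\le\log(1/p)$.

Now let $\alpha=1$, fix $\delta$, and take $k_1=\lceil\eta^{-1/2}\rceil$. The false alarm probability is $o(1)$. The function $\theta/(1+2\zeta+C\theta)$ is increasing, so the alarm probability per sample is at least $(1-O(\zeta)-o(1))\eta/\kappa(\eta)$. Add an independent alarm of probability $\delta-o(1)$. The probability of a miss is then at most
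$$(1-\delta)\exp\{-(1-O(\zeta)-o(1))\,\eta k_2/\kappa(\eta)\}+o(1).$$
Letting $\zeta\to0$ gives the constant.

For $\alpha<1$, non-negative data give positive samples. If $\theta\ge\eta$, then (1) and Lemma 1(b) give $\Pr(x_j<0)\ge G_\theta(-1/\Delta)\ge c\eta\Delta$.

**Lemma 3.** For $\theta\le\eta$ and a good first group, both $y$ and $y_\theta$ lie in $[t_p,(1+2\zeta)t_p]$. By Lemma 1(c), on $[0,\eta]$,
$$\Phi'\ge b((1+2\zeta)t_p)-C\eta t_p>0,$$
and hence $|\hat\theta-\theta|\le|\hat p-\Phi(\theta)|/\min\Phi'$. Given a good first group, $\hat p$ has bias at most $C\eta t_p\varepsilon$ and variance at most $G_\theta(-t_p)/k_2$. Since $|\hat\theta-\theta|\le\eta$ always,
$$\mathrm E(\hat\theta-\theta)^2\le\frac{(\eta b(t_p)+C\eta^2)/k_2+C\eta^2t_p^2/k_1}{\big(b((1+2\zeta)t_p)-C\eta t_p\big)^2}+4\eta^2e^{-c\zeta^2k_1}.$$
The last term is $O_\zeta(\eta^2/k)$, and $t_p$ is at most a power of $\log(1/\eta)$. Both claims on $\hat\theta$ follow.

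Suppose $0<|\Delta|\le\Delta_0$, and put $d(\theta)=\alpha(1-2\theta)+\Delta Q_\theta(1/3)$. This is at least $\alpha/2$ when $\Delta_0$ and $\eta$ are small. By (1),
$$\hat F/F=|1+O(|\Delta|\varepsilon)|^\alpha\big(d(\theta)/d(\hat\theta)\big)^\alpha .$$
The function $\log d$ has derivative $O(1)$. The function
$$\log\frac{1-2\theta}{d(\theta)^\alpha}=\Delta\log(1-2\theta)-\alpha\log\Big(\alpha+\frac{\Delta Q_\theta(1/3)}{1-2\theta}\Big)$$
has derivative $O(|\Delta|)$. Therefore
$$\mathcal L(\hat F,F)\le C\big(\Delta^2\varepsilon^2+(\hat\theta-\theta)^2\big),\qquad\mathcal L(\hat S,S)\le C\Delta^2\big(\varepsilon^2+(\hat\theta-\theta)^2\big).$$
For $|\Delta|>\Delta_0$, the same inequalities follow from $(\hat F/F)^{1/\alpha}=1+O(\varepsilon+|\hat\theta-\theta|)$. For $\Delta=0$, we have $\hat S=S$ and $\hat F/F-1=2(\hat\theta-\theta)/(1-2\hat\theta)$. Taking expectations finishes the proof.

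## C Proof of Lemma 4

We drop the index $i$, and constants in this appendix may depend on $\zeta$. Since $B<0$ forces $n<-T$, we have $\Pr(B<0)\le e^{-T^2/2}$. For the same reason, the moments of orders $\alpha$ and $2\alpha$ of $B_-=\max(-B,0)$ are at most $Ce^{-T^2/4}\le\eta^2$.

Let $\Pi$ be the jump measure of the compound Poisson variable $U$. Direct integration gives
$$\int z^\alpha\,\Pi(dz)\le C\log T,\qquad\int z^{2\alpha}\,\Pi(dz)\le CT^\alpha,\qquad\mathrm EU=\Lambda^{1-1/\alpha}+\int_{\underline r}^Tz^{-\alpha}dz .$$
Thus $\mathrm EU\le C\sqrt T$ for $\alpha\ge1/2$. For $\alpha\ge1$, we have $\mathrm EU\le C\Lambda^{1-1/\alpha}\min(\log T,1/|\Delta|)$. It follows that
$$(\mathrm EU)^\alpha\le C(\log T)^{|\Delta|}\min(\log T,1/|\Delta|)\le C\log T.$$
To see the last step, note that the first factor is at most $e$ if $|\Delta|\le1/\log\log T$. Otherwise the product is at most $(\log T)^{1-a}\log\log T$.

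For $m\le1$, subadditivity gives $\mathrm EU^m\le\int z^m\Pi(dz)$. For $1\le m\le4$, Rosenthal's inequality gives $\mathrm EU^m\le C\big(\int z^m\Pi(dz)+(\mathrm EU)^m\big)$. Also $\Pr(U>z)\ge cz^{-\alpha}$ for $1\le z<T$. Altogether,
$$\mathrm E|B|^\alpha\asymp\mathrm EW^\alpha\asymp\log T,\qquad\mathrm E|B|^{2\alpha}+\mathrm EW^{2\alpha}\le CT^\alpha.$$

By Markov's inequality, $B\le(\log T)^{2/\alpha}$ with probability $1-o(1)$. Hence $\mathrm E(W-B)_+^\alpha\asymp\log T$. At $\alpha=1$, both this quantity and $\mathrm E|B|$ are $(1+o(1))\log T$, because $\mathrm E(W-z)_+=\log(T/z)$ for $1\le z\le T$.

The functions $f=\mathrm EF/D$ and $f_-=\mathrm EF^-/D$ are affine in $q$. In both variants we have shown $f\asymp f_-'\asymp\log T$ and $|f'|\le C\log T$. The claims on $\bar\theta=f_-/f$ follow from $\bar\theta'=(f_-'-\bar\theta f')/f$.

Finally, $\operatorname{Var}F\le CDT^\alpha$, so Chebyshev's inequality gives $\Pr(F<Df/2)\le C/(k\log^2T)$. The variable $F^--\bar\theta F$ has mean zero and variance at most $CD(\eta+q)T^\alpha$. On the event $F\ge Df/2$, use $\theta(A)-\bar\theta=(F^--\bar\theta F)/F$ to obtain the stated bound.

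## D Proof of Lemma 5

A jump of coordinate $i$ adds $zVu_i$ to $J$, where $z=w_i^{1/\alpha}\min(r,T)$. Since $T^{-\alpha}\le w_i\le1$, for every $y\in[\underline r,1]$,
$$\text{jumps of coordinate } i \text{ with } z\ge y \text{ arrive at rate } w_iy^{-\alpha}.\tag{7}$$
Define
$$\rho_0=(a\zeta/8)^{1/a},\qquad\bar r=(a\zeta\rho_0^2/4)^{1/a},\qquad m=\int_{\underline r}^{\bar r}z\,\nu(dz),\qquad t=(1-\zeta)^2m .$$
We have $m=\alpha\bar r^{1-\alpha}h(\bar r\Lambda^{1/\alpha})$. This and (5) give the stated size of $t$.

Go through the jumps of all coordinates in time order. Each jump receives a coefficient $\gamma$. It may depend on earlier jumps and on the jump's own $(\tau,i,z)$, but not on its mark. The *residual* at time $\tau$ is
$$v(\tau)=v-\sum_{\text{jumps up to }\tau}\gamma zVu_i .$$

**First phase, $\tau\le1-\zeta$.** Put $\gamma=\langle u_i,v\rangle/((1-\zeta)m)$ if $z\in[\underline r,\bar r]$, and $\gamma=0$ otherwise. Then $|\gamma|\le1-\zeta$. By (2) and (7), $\mathrm Ev(1-\zeta)=0$. Since $\mathrm EV^2=2$,
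$$\mathrm E|v(1-\zeta)|^2\le\frac{2|v|^2}{(1-\zeta)m^2}\int_0^{\bar r}z^2\nu(dz)\le\frac{4\bar r^a}a\,\frac{|v|^2}{t^2}=\zeta\rho_0^2\,\frac{|v|^2}{t^2}.\tag{8}$$

**Second phase, $\tau>1-\zeta$.** Define a shrinking radius by
$$\rho(1-\zeta)=\rho_0,\qquad\rho'=-\lambda\rho/4,\qquad\lambda=\max(\rho,\underline r)^{-\alpha}\le\Lambda .$$
Since $1/\lambda\le\rho^\alpha+1/\Lambda$, the time it needs to reach $\sigma$ is at most
$$4\Big(\frac{\rho_0^\alpha}\alpha+\frac{\log(1/\sigma)}\Lambda\Big)\le\zeta .$$
So $\rho(1)\le\sigma$.

Let $\mathcal E_v$ be the event that $|v(\tau)|>\rho(\tau)$ for some $\tau\in[1-\zeta,1]$. Until this happens, put $\gamma=\langle u_i,v(\tau-)\rangle/(2z)$ for jumps with $z\ge\max(\rho(\tau),\underline r)$. All other coefficients are zero. Then $|\gamma|\le1/2$.

Such a jump subtracts $\frac V2\langle u_i,v(\tau-)\rangle u_i$ from the residual. On average over $V$, this lowers the squared norm by at least $\frac12\langle u_i,v(\tau-)\rangle^2$. By (2) and (7), $|v(\tau)|^2$ has drift at most $-\frac\lambda2|v(\tau)|^2$. Since $(\rho^2)'=-\frac\lambda2\rho^2$, the stopped process $|v(\tau)|^2/\rho(\tau)^2$ is a non-negative supermartingale. The maximal inequality and (8) give $\Pr(\mathcal E_v)\le\zeta|v|^2/t^2$.

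**Change of measure.** Replace each mark $V$ by $\tilde V=(1+s\gamma)V$. This turns $J$ into $\tilde J=J+s(v-v(1))$. Also replace $\mathbf g$ by $\tilde{\mathbf g}=\mathbf g+\mathbf d$, where $\mathbf d=s\,v(1)1_{\mathcal E_v^c}/\sigma$ has norm at most 1. Then
$$J+\sigma\mathbf g+sv=\tilde J+\sigma\tilde{\mathbf g}\qquad\text{on }\mathcal E_v^c.\tag{9}$$

Condition on all the triples $(\tau,i,z)$. The replacement is triangular and invertible. So the law of the new variables has a density $L$ with respect to the law of the old ones, and
$$L(\tilde V,\tilde{\mathbf g})=e^{\langle\mathbf d,\mathbf g\rangle+|\mathbf d|^2/2}\prod_{\rm jumps}\frac{e^{s\gamma V}}{1+s\gamma}.$$
The Gaussian factor has conditional mean at most $e$. Averaged over its own mark, each other factor has mean $1/(1-s^2\gamma^2)\le1+\gamma^2/\zeta$.

Now remove the conditioning. By (2) and (7), the compensator of $\sum\gamma^2$ grows at rate at most $\Lambda$ in both phases. Hence the product up to time $\tau$, multiplied by $e^{-\Lambda\tau/\zeta}$, is a supermartingale. Therefore
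$$\mathrm EL(V,\mathbf g)^2=\mathrm EL(\tilde V,\tilde{\mathbf g})\le e^{1+\Lambda/\zeta}=e\,T^{16/\zeta^2}.$$
By (9), the left side of the inequality in the lemma is at most $\mathrm E[f(J+\sigma\mathbf g)L(V,\mathbf g)]$. The Cauchy–Schwarz inequality completes the proof.

## E Proof of Lemma 6

Let $\mathcal E_i=\mathcal E_{v_i}$ and $N=\sum_i1_{\mathcal E_i}$. These depend only on the jumps and the $W_i$. We have $N\le N_1+N_2$, where $N_1$ counts the $i$ with $w_i^{1/\alpha}W_i>t$, and $N_2$ counts the other $i$ for which $\mathcal E_i$ occurs. Since $\Pr(w_i^{1/\alpha}W_i>y)\le w_iy^{-\alpha}$ for all $y>0$, Lemma 5 and (2) give
$$\mathrm EN_1\le\omega,\qquad\mathrm EN_2\le\frac\zeta{t^2}\sum_i\int_0^t2w_iy^{1-\alpha}dy\le\frac{2\zeta}a\,\omega.\tag{10}$$

Let $\varphi$ be bounded and measurable, and write $\|\varphi\|^2=\mathrm E\varphi(X)^2$. Let $X^{(i)}$ be (3) with $\xi_i$ set to zero. Then
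$$\frac d{dq}\mathrm E\varphi(X)=\sum_i\mathrm E\big[\varphi(X^{(i)}+v_i)-\varphi(X^{(i)})\big]=\Sigma_1+\Sigma_2,\tag{11}$$
where $\Sigma_1$ restricts the $i$th term to $\mathcal E_i$, and $\Sigma_2$ restricts it to $\mathcal E_i^c$.

The events $\mathcal E_i$ are jointly independent of the $\xi$'s. So
$$|\Sigma_1|=\Big|\mathrm E\Big[\varphi(X)\sum_i1_{\mathcal E_i}\frac{\xi_i-q}{q(1-q)}\Big]\Big|\le\|\varphi\|\sqrt{\frac{\mathrm EN}{q(1-q)}}.$$

For $\Sigma_2$, integrate out $\mathbf g'$. Put $\psi(x)=\mathrm E\varphi(x+\sigma\mathbf g')$, and write $X_\circ$ and $X_\circ^{(i)}$ for the sketches without the term $\sigma\mathbf g'$. Since $\nabla\psi(x)=\sigma^{-1}\mathrm E[\mathbf g'\varphi(x+\sigma\mathbf g')]$, Bessel's inequality gives $\mathrm E|\nabla\psi(X_\circ)|^2\le\|\varphi\|^2/\sigma^2$. The $i$th term of $\Sigma_2$ is
$$\int_0^1\mathrm E\big[1_{\mathcal E_i^c}\langle\nabla\psi(X_\circ^{(i)}+sv_i),v_i\rangle\big]ds .$$

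Apply Lemma 5 conditionally on $H$, the $\xi$'s and the $W$'s. Note that $w_i^{1/\alpha}W_i\le T\sqrt{w_i}$. Also, the law of $X_\circ^{(i)}$ is at most twice that of $X_\circ$, because $\Pr(\xi_i=0)\ge1/2$. So the term has absolute value at most
$$2T^{8/\zeta^2+1}\big(2w_i\,\mathrm E\langle\nabla\psi(X_\circ),u_i\rangle^2\big)^{1/2}.$$
Sum over $i$, using the Cauchy–Schwarz inequality, (2) and $D\le kT^2$:
$$|\Sigma_2|\le2T^{8/\zeta^2+1}\sqrt{2D}\,\|\varphi\|/\sigma\le3T^{9/\zeta^2}\sqrt k\,\|\varphi\|.\tag{12}$$

The density of $X$ is positive and polynomial in $q$. Hence $\sqrt{I(q)}$ is the supremum of (11) over bounded $\varphi$ with $\|\varphi\|\le1$. This proves the lemma.

## F Lower Bounds in Theorems 1 and 2

The bounds of Lemmas 5 and 6 are uniform in $\mathbf R$. We apply them given $\mathbf R$ and the algorithm's coins, and then average. Unless stated otherwise, the spikes are negative and $T=\eta^{-\zeta^2/36}$. Then $t^\alpha\asymp_\zeta\kappa(\eta)$ by (5).

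### F.1 Detection

Take $\zeta=1/4$, and suppose a test has size $k=\lfloor c_1\kappa(\eta\delta)/\eta\rfloor$, where $c_1$ is a small constant. Smaller tests can be padded to this size. By Lemma 4, we can choose $q_1\asymp\eta$ with $\bar\theta(q_1)=2\eta$. The same lemma shows that, as $\eta\to0$, $\theta(A)\ge\eta$ with probability $1-o(1)$ under $q=q_1$. So the alarm probability $\pi(q)$ satisfies
$$\pi(q_1)\ge2/3-o(1),\qquad\pi(0)\le\delta+De^{-T^2/2}.\tag{13}$$

**The case $\delta\ge\eta$.** Here $\kappa(\eta\delta)\asymp\kappa(\eta)$ and $De^{-T^2/2}=o(1)$. Lemma 6 gives
$$\pi(q_1)-\pi(0)\le\int_0^{q_1}\sqrt{I(q)}\,dq\le C\sqrt{\eta k/\kappa(\eta)}+C\eta^{3/4}\sqrt k\le C\sqrt{c_1}+o(1).$$
This contradicts (13).

**The case $\delta<\eta$.** Use the symmetric variant with $T=\delta^{-\zeta^2/36}$. Then (13) still holds, $t^\alpha\asymp\kappa(\eta\delta)$, and $\pi(0)\le2\delta$.

Let $v$ be the total contribution of the spikes to (3). For every value of $v$, $\Pr(\mathcal E_v\mid v)\le|v|^2/t^2$. Some spike has $w_i^{1/\alpha}W_i>t$ with probability at most $q_1\omega$. The other spikes have independent signs, so their sum has second moment at most $Cq_1\omega t^2$, as in (10). Thus $\Pr(\mathcal E_v)\le Cq_1\omega\le Cc_1$. Applying Lemma 5 to the whole of $v$, with $s=1$, gives
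$$\pi(q_1)\le Cc_1+2T^{8/\zeta^2}\sqrt{\pi(0)}\le Cc_1+3\delta^{5/18}.$$
This again contradicts (13).

The claims for $\delta=0$ follow by letting $\delta\to0$. Indeed, $\kappa(\eta\delta)$ tends to $1/\Delta$ if $\alpha<1$ and to $\infty$ otherwise.

**The constant at $\alpha=1$.** Fix $\delta$ and a small $\zeta$. We may assume $c\kappa(\eta)\le\eta k\le2\kappa(\eta)$. Let $\varphi\in[0,1]$ be the probability of no alarm. Then $\Sigma_1\ge-\mathrm E[N\varphi(X)]/(1-q)$. Since $N_1$ is a sum of independent indicators, (10) gives
$$\mathrm E[N\varphi(X)]\le\omega\,\mathrm E\varphi(X)+\sqrt\omega+2\zeta\omega/a .$$
Take $q_1=(1+2\zeta)\eta$, for which Lemma 4 again gives (13). We have $q_1\omega=O(1)$. Integrating (11), with (12) and Grönwall's inequality, yields
$$1-\pi(q_1)\ge e^{-q_1\omega/(1-q_1)}(1-\pi(0))-O(\zeta)-o(1).$$
Hence $q_1\omega\ge\log(3(1-\delta))-O(\zeta)-o(1)$. Since $q_1\omega=(1+O(\zeta)+o(1))\,\eta k/\kappa(\eta)$, letting $\zeta\to0$ completes the proof of Theorem 1.

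### F.2 Estimating the Negative Fraction

The risk is non-increasing in $k$, so it suffices to treat $k\ge\kappa(\eta)/\eta$. We may assume $\hat\theta\in[0,\eta]$. Let $q$ range over the interval on which $\bar\theta(q)\in[(1-2\zeta)\eta,(1-\zeta)\eta]$. By Lemma 4, its length $l$ and its endpoints are all $\asymp_\zeta\eta$. On this interval,
$$|\hat\theta-\bar\theta|\le|\hat\theta-\theta(A)|\,1_{\theta(A)\le\eta}+\zeta^{-1}\min\{\eta,|\theta(A)-\bar\theta|\}.$$

The van Trees inequality [6], with a squared-cosine prior on the interval, says that the average of $\mathrm E(\hat\theta-\bar\theta)^2$ is at least $(\min\bar\theta')^2/(\max I+4\pi^2/l^2)$. Lemmas 4 and 6 and the triangle inequality in $L^2$ now give
$$\sqrt{\mathcal R_\theta}\ge\frac{\min\bar\theta'}{\sqrt{(1+O(\zeta)+o(1))\,\omega/\min q+C_\zeta/\eta^2}}-\frac{C_\zeta}{\log T}\sqrt{\frac\eta k}.$$
The subtracted term is $o\big(\sqrt{\eta\kappa(\eta)/k}\big)$. Taking $\zeta=1/4$ gives $\mathcal R_\theta\ge c\eta\kappa(\eta)/k$.

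At $\alpha=1$, we have $\bar\theta'\to1$ and $\omega/\min q=(1+O(\zeta)+o(1))\,k/(\eta\kappa(\eta))$. The term $C_\zeta/\eta^2$ is negligible when $\eta k/\kappa(\eta)\to\infty$. Letting $\zeta\to0$ gives the constant 1.

### F.3 Estimating the Moment

Given any estimator $\hat F$ of size $k$, append $k$ more measurements and compute $\hat S$ as in Lemma 3. Project $(1-\hat S/\hat F)/2$ onto $[0,\eta]$. This estimates $\theta$ with squared error at most $C(\mathcal L(\hat F,F)+\mathcal L(\hat S,S))$. Thus
$$\mathcal R_\theta(2k,\eta)\le C\big(\mathcal R_F(k,\eta)+\Delta^2/k\big).\tag{14}$$

At $\alpha=1$, a single counter gives $S$. Project $\hat F$ onto $[S,S/(1-2\eta)]$, which contains $F$. Then $(1-S/\hat F)/2$ differs from $\theta$ by at most $|\hat F/F-1|/2$. Hence $\mathcal R_F(k,\eta)\ge4\mathcal R_\theta(k+1,\eta)$, which gives the constant 4.

By (14), it remains to check that $\mathcal R_F\ge c\Delta^2/k$. This already holds for non-negative data. Let $A[i]=1+\tau P_i$, where $\tau\in[1/4,1/2]$ and the $P_i$ are i.i.d. with density proportional to $(1-u^2)^3$ on $[-1,1]$. The logarithmic derivative $\chi$ of this density has finite variance.

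Let $\mathbf Q$ be the orthogonal projection onto the column space of $\mathbf R$. The sketch is equivalent to $\tau\mathbf QP$. For smooth $\varphi$ with $|\varphi|\le1$, integration by parts gives
$$\tau\frac d{d\tau}\mathrm E\varphi(\tau\mathbf QP)=-\mathrm E\Big[\varphi(\tau\mathbf QP)\Big(\sum_i\mathbf Q_{ii}\big(1+P_i\chi(P_i)\big)+\sum_{i\ne j}\mathbf Q_{ij}\chi(P_i)P_j\Big)\Big].$$
The variables $P_i$, $\chi(P_i)$ and $1+P_i\chi(P_i)$ are centered. So the inner sum has second moment at most $C\sum_{i,j}\mathbf Q_{ij}^2\le Ck$. The sketches for $\tau=1/4$ and $\tau=1/4+c/\sqrt k$ are therefore within total variation distance $1/2$.

As $D\to\infty$, $F/D$ tends to $\mathrm E(1+\tau P_1)^\alpha$. The derivative of this limit in $\tau$ is $\alpha\,\mathrm E[P_1((1+\tau P_1)^{-\Delta}-1)]$, which has constant sign and absolute value at least $c|\Delta|$. So the two values of $F$ differ by a relative amount at least $c|\Delta|/\sqrt k$. Le Cam's two-point argument gives $\mathcal R_F\ge c\Delta^2/k$, and Theorem 2 follows.
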